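# The maximum number of minimal action models of partial traces

Claude

*Autonomous unpublished manuscript*

**Keywords:** Planning; Action model learning; Partial observability; Extremal bounds; Enumeration

## Abstract

A set of partially observed plan traces can have many minimal action models. Lamanna, Serafini, Saetti, Gerevini and Traverso introduced these models and proposed an exponential-time algorithm for computing all of them. We determine how far such an algorithm can be improved, in their setting of STRIPS schemas with positive preconditions and injective binding.

Suppose that the actions are observed. Let $L$ count the pairs formed by a transition and an atom over its arguments whose value before or after the transition is unobserved. Let $u$ count, over all traces, the atoms that are initially unobserved and first observed false. We prove that there are at most $2^u\,7^{(L-u)/4}$ minimal models. This bound is attained whenever $4$ divides $L-u$, and we find the exact maximum whenever $L-u\notin\{1,2,6\}$. We also give a listing algorithm that meets the bound up to a polynomial factor. For lifted operators, our examples show that the published running time cannot be achieved with the published output format. Finally, we obtain an asymptotically tight bound for traces with partial actions and complete initial states.

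## 1. Introduction

When some truth values are missing from a plan trace, a learner cannot always tell which action caused an observed change. Lamanna et al. [11] address this ambiguity by computing all the *minimal* action models, that is, the consistent models that cannot be improved by adding preconditions and removing effects. Their analysis allows $2^{Len}$ alternatives for an atom, where $Len$ is the number of transitions. This raises the question of how many alternatives a complete learner really has to produce.

The answer depends on a particular feature of their order, in which preconditions and effects compete. Suppose that an atom is false before and after four different actions, and is hidden in between. No effect is needed to explain this. However, a model in which one action adds the atom and a later one deletes it has more preconditions, so it is minimal too. There are seven minimal models in total. We prove that, after an atom has been observed, seven alternatives for every four steps is the worst possible rate, however the operators are reused within and across traces.

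We work under the assumptions of [11], namely positive preconditions and injective binding. The parameters $L$ and $u$ are defined formally in Section 3. Our contributions are the following.

- For traces with observed actions, we prove that there are at most $2^u f(L-u)$ minimal models, where
$$
f(n)=\begin{cases}
7^{n/4} & n\equiv 0 \pmod 4,\\
11\cdot 7^{(n-5)/4} & n\equiv 1 \pmod 4,\\
11^2\cdot 7^{(n-10)/4} & n\equiv 2 \pmod 4,\\
4\cdot 7^{(n-3)/4} & n\equiv 3 \pmod 4.
\end{cases}
$$
We construct traces that attain this bound whenever $L-u\notin\{1,2,6\}$.
- For the same traces, we list all and only the minimal models in time $2^u7^{(L-u)/4}$, up to a factor polynomial in the sizes of the traces and of the lifted vocabulary. No listing algorithm has a better exponential factor.
- We exhibit a trace with one binary predicate and ternary operators that has more than $79^{Len}$ minimal models. Consequently, the time bound in [11, Theorem 4], whose exponential factor is $8^{Len}$, is incompatible with the output described there.
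- Suppose that initial states are complete, each operator has at most $q$ lifted atoms, and the partial actions can be instantiated in $K$ ways. We prove an upper bound of $K\cdot7^{q\,Len/4}$, and give a family of traces that attains it up to a factor $1-o(1)$.

Section 2 discusses earlier work and Section 3 fixes the notation. Section 4 constructs the extremal traces, and Section 5 proves the matching upper bound. Section 6 presents the algorithm, Section 7 treats partial actions, and Section 8 concludes.

## 2. Related work

The closest work is [11], from which we take the learning problem and the order on models. That paper proves that complete traces have a unique minimal model, shows by example that partial traces can have several, and computes them with completion rules. It gives no asymptotic lower bound on their number. Bachor and Behnke [4] use a related order in their complexity analysis of domain learning. Under full observability, Juba et al. [10] learn safe lifted models, and Aineto and Scala [2] describe the entire version space.

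Under partial observability, Amir and Chang [3] represent the consistent models by logical formulas, and Le et al. [12] learn safe models. Treating each atom separately, as we do in Section 3, is standard in this line of work. FAMA [1] searches for one consistent model, using traces with complete initial states. Gösgens et al. [7] give conditions for learning an equivalent domain when predicates and action arguments are hidden. To our knowledge, the maximum number of minimal models has not been determined before.

The minimal models form a boundary set of a version space in the sense of Mitchell [13]. Haussler [8] showed that boundary sets can be exponentially large for conjunctive concepts. Hirsh et al. [9] showed that many queries can be answered without constructing them. Accordingly, our lower bounds concern listing the minimal models, either jointly or predicate by predicate. They do not apply to implicit representations, or to computing only the cautious model of [11].

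Our main result is analogous to the theorem of Moon and Moser [14] on maximal cliques, for which Tomita et al. [15] gave a matching algorithm. Weighted counting of branches is a standard tool for such results [6]. The encoding of minimal models and the estimates in Section 5 are specific to our problem.

## 3. Preliminaries

Fix finite sets of predicates and operators, with their arities. An *action model* $\mathcal M$ gives each operator $op$ a set $\mathsf{pre}(op)$ of atoms and a consistent set $\mathsf{eff}(op)$ of literals over its parameters. Ground actions bind different parameters to different constants and have the usual STRIPS semantics.

A *partial trace* is an alternating sequence of partial states, which are sets of ground literals, and ground actions. Until Section 7, all actions are observed. A model is *consistent* with a set $\hat{\mathcal T}$ of partial traces if each trace can be completed to an execution of the model. We assume that some model is consistent with $\hat{\mathcal T}$, and write $Len$ for the total number of transitions.

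**Definition 1** *(Minimal model; [11, Proposition 2 and Definition 15]).* We write $\mathcal M\preceq\mathcal M'$ if $\mathsf{pre}(op)\supseteq\mathsf{pre}'(op)$ and $\mathsf{eff}(op)\subseteq\mathsf{eff}'(op)$ for every $op$. The set of $\preceq$-minimal consistent models is $\mathbb M_{\min}(\hat{\mathcal T})$.

In [11], an atom cannot be both a precondition and a positive effect of an operator. This convention does not alter $\mathbb M_{\min}$, because removing such an effect preserves consistency.

**Definition 2** *(Slot and step).* A *slot* is a pair formed by an operator and an atom over its parameters. The number of slots is $D$. A *step* is a pair formed by a transition and a slot of its operator. It *concerns* the ground atom obtained by binding the parameters.

We identify a model with a pair $(P,e)$. Here $P$ is the set of slots that are preconditions, and $e$ assigns $+$, $-$ or $0$ to each slot according to its effect. A slot and its steps are *idle* if it is assigned $0$, and *active* otherwise.

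By injective binding, a transition has at most one step concerning a given ground atom. Fix a trace and a ground atom, and let $x_1,\dots,x_k$ be the slots of the steps concerning that atom, in temporal order. The atom is constant between these steps, so a completion gives it successive values $v_0,\dots,v_k\in\{0,1\}$. We call $v_i$ *observed* if some partial state in the corresponding time interval specifies it.

**Definition 3** *(Segment).* Cutting these sequences at all observed values produces *segments* $(\alpha;x_1\cdots x_t;\beta)$ with $t\ge1$. Here $\alpha,\beta\in\{0,1,?\}$ are the first and last values, and $?$ means unobserved. A segment and its steps are *certain* if $t=1$ and both values are observed, and *uncertain* otherwise. We denote by $L$ the number of uncertain steps, and by $u$ the number of segments with $\alpha={?}$ and $\beta=0$.

Each trace and ground atom contribute at most one to $u$, and $u\le L$. If all initial states are complete, then $u=0$. Complete traces contribute to neither parameter.

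**Definition 4** *(Run).* Given $e$ and a value $v_0$, a segment generates values $v_1,\dots,v_t$, where $v_i$ is $1$, $0$ or $v_{i-1}$ according as $e(x_i)$ is $+$, $-$ or $0$. This sequence is a *run* for $(P,e)$ if it agrees with the observed endpoints and $v_{i-1}=1$ whenever $x_i\in P$.

The *canonical sequence* starts from $v_0=\alpha$ if $\alpha$ is observed. Otherwise it starts from $1$, except when $\beta=0$ and all steps of the segment are idle, in which case it starts from $0$.

**Lemma 1.** *A model is consistent if and only if every segment has a run. If a segment has a run, then its canonical sequence is a run and is pointwise at least as large as every other run.*

**Proof.** The conditions on a completion separate over traces and ground atoms. Since observed values are fixed, they separate further over segments. This proves the first claim.

For the second, only $\alpha={?}$ leaves a choice. Raising $v_0$ from $0$ to $1$ lowers no value, so it can violate only the condition $\beta=0$. It does so exactly when all steps are idle. □

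Let $P(e)$ be the set of slots all of whose steps are preceded by the value $1$ in the canonical sequences. By Lemma 1, if $(P,e)$ is consistent, then $P\subseteq P(e)$ and $(P(e),e)$ is consistent.

## 4. Traces with many minimal models

**Example 1.** Let $p$ be a nullary predicate. Consider the actions $a,b,c,d$, executed in this order, with $p$ observed false at both ends and hidden in between. The table shows seven minimal models, with each entry giving preconditions / effects.

| Model | $a$ | $b$ | $c$ | $d$ |
|---|---|---|---|---|
| $\mathcal M_0$ | ∅ / ∅ | ∅ / ∅ | ∅ / ∅ | ∅ / ∅ |
| $\mathcal M_{12}$ | ∅ / $p$ | $p$ / $\neg p$ | ∅ / ∅ | ∅ / ∅ |
| $\mathcal M_{13}$ | ∅ / $p$ | $p$ / ∅ | $p$ / $\neg p$ | ∅ / ∅ |
| $\mathcal M_{14}$ | ∅ / $p$ | $p$ / ∅ | $p$ / ∅ | $p$ / $\neg p$ |
| $\mathcal M_{23}$ | ∅ / ∅ | ∅ / $p$ | $p$ / $\neg p$ | ∅ / ∅ |
| $\mathcal M_{24}$ | ∅ / ∅ | ∅ / $p$ | $p$ / ∅ | $p$ / $\neg p$ |
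| $\mathcal M_{34}$ | ∅ / ∅ | ∅ / ∅ | ∅ / $p$ | $p$ / $\neg p$ |

The eighth completion has hidden values $1,0,1$. Every model that generates it is larger than $\mathcal M_{14}$.

Put $g(t)=1+\binom t2$, so that $g(3)=4$, $g(4)=7$ and $g(5)=11$.

**Lemma 2.** *Considered alone, a segment $(0;x_1\cdots x_t;0)$ with distinct slots has at least $g(t)$ minimal models, and a segment $(?;x;0)$ has at least two.*

**Proof.** For the first segment, let $\mathcal M_0$ have no preconditions and no effects. Its run is identically $0$, so no precondition can be added.

For $i<j$, let $\mathcal M_{ij}$ have $e(x_i)=+$, $e(x_j)=-$, no other effects, and $P=\{x_{i+1},\dots,x_j\}$. This model is consistent. A consistent model below it must keep the effect of $x_i$ to satisfy the precondition $x_j$. It must then keep the effect of $x_j$ to end at $0$. Hence it has the same run, which permits no further precondition.

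For the second segment, take the model with neither a precondition nor an effect, and the model with $P=\{x\}$ and $e(x)=-$. Both are consistent. The only model strictly below either has $P=\{x\}$ and no effect, and it is inconsistent. □

**Theorem 1** *(Lower bound).*

1. *Let $u,n\ge0$ and $n\notin\{1,2,6\}$. There is a set of traces over one nullary predicate, with parameters $u$ and $L=Len=n+u$, that has at least $2^uf(n)$ minimal models.*
2. *Fix predicates and an operator arity that give $q$ slots per operator. For every $h\ge1$, there is a trace with a complete initial state and $4h$ transitions, using $4h$ operators of that arity, that has at least $7^{qh}$ minimal models.*

**Proof.** We use a different operator for every transition. Different segments then have disjoint sets of slots, so their minimal models can be combined independently.

For the first claim, write $n$ as a sum of fours together with no other part, one five, two fives, or one three. Take a trace with $n$ transitions in which $p$ is observed false at the start and after each part, and is otherwise hidden. Add $u$ traces of the form $(\emptyset,a,\{\neg p\})$. Lemma 2 gives $2^uf(n)$ minimal models. If $u\ge1$, the long trace can also be appended to one of the short ones without changing the segments.

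For the second claim, apply all operators to the same tuple of distinct constants. Observe every atom false at times $0,4,\dots,4h$, and observe nothing else. This gives $qh$ segments as in Example 1. □

## 5. The matching upper bound

When an operator is executed repeatedly, one effect can change several segments, and one precondition can justify effects in several segments. We encode the minimal models in a way that accounts for both interactions, and then count the codes.

### 5.1. The structure of a minimal model

A slot is *pinned* if one of its certain steps changes the value. Its effect is then the same in all consistent models. Let $d(x)$ be the number of uncertain steps of $x$. An unpinned slot is *private* if $d(x)=1$ and *shared* if $d(x)\ge2$. Let $R$ consist of the shared slots and the pinned slots with $d(x)\ge1$.

**Lemma 3.** *Let $(P,e)$ be minimal.*

1. *$P=P(e)$, and no slot in $P$ has effect $+$.*
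2. *An active unpinned slot changes the canonical value at one of its uncertain steps.*
3. *An unpinned slot has effect $-$ if and only if it supplies the last active step of some uncertain segment with $\beta=0$.*

**Proof.** The equality $P=P(e)$ follows from Lemma 1. An active slot that never changes the value can be made idle without altering any run, which contradicts minimality. This proves the rest of (1), and also (2).

The "if" direction of (3) follows from consistency. Conversely, suppose that $x$ is unpinned, has effect $-$, and supplies no such step. Make $x$ idle. The certain segments keep their runs. In each uncertain segment, recompute the run from the same initial value. No value decreases, so all preconditions and all conditions $\beta=1$ still hold. If $\beta=0$ and $x$ occurs in the segment, then its last active step belongs to another slot, so the final value is unchanged. We obtain a smaller consistent model, a contradiction. □

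**Definition 5** *(Block).* Given $S\subseteq R$, cut every uncertain segment immediately after each step of a slot in $S$. A segment with $j$ such steps gives $j+1$ *blocks*, the last of which may be empty.

A block is *closed* if it is the last block of a segment with $\beta=0$, and *open* otherwise. A closed block is either a whole segment or immediately follows a step of some $r\in S$. In the latter case it is a *tail of $r$*.

We write $t(B)$ for the number of private steps of a block $B$. A *pattern* for $B$ assigns effects to their slots. It is *empty* if all of them are idle.

Suppose that each slot of $S$ has a sign. The *type* of the first block of a segment is $\alpha$. The type of any other block is $1$ or $0$ according as the preceding step has sign $+$ or $-$. For a closed block with $t$ private steps, we call the following patterns *admissible*.

| Type | Admissible patterns | Number |
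|---|---|---|
| $0$ | empty, or one $+$ and one later $-$ | $g(t)$ |
| $1$ | one $-$ | $t$ |
| $?$ | empty, or one $-$ | $t+1$ |

**Lemma 4.** *Let $(P,e)$ be minimal, and let $S$ be the set of its active slots in $R$.*

1. *Every closed block has an admissible pattern.*
2. *The pattern of an open block is empty or consists of one $+$.*
3. *Let $B$ be open with $t(B)\ge1$, and suppose that its first $t(B)-1$ private steps are idle. Its last private step is active if and only if $B$ has type $0$ and at least one of the following holds: $B$ is the last block of a segment with $\beta=1$, or a later step of $B$ has its slot in $P\cap R$.*

**Proof.** A block contains no active non-private step, except possibly the final step of an open block. By Lemma 3(2), its active private steps therefore alternate in sign. By Lemma 3(3), a private $-$ can only be the last active step of a closed block. The possible sequences of signs are thus the empty sequence, $+$, $-$, and $+-$. This proves (2).

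A closed block ends at $0$. If it has type $?$ and contains an active step, its canonical run starts at $1$. Together with Lemma 3(2), these facts give (1).

For (3), let $x$ be the slot of the last private step. An open block of type $?$ starts at $1$, because its segment either has an active step or has $\beta\ne0$. Hence the value before $x$ is $0$ exactly when $B$ has type $0$. By (2) and Lemma 3(2), this is necessary for $x$ to be active.

Assume that the type is $0$. If either stated condition holds, consistency forces $x$ to be active. If neither holds, making $x$ idle violates no requirement within $B$. It changes no subsequent block either, since $B$ ends its segment or ends with an active step of $S$. By minimality, $x$ is idle. □

### 5.2. Encoding the minimal models

**Definition 6** *(Code).* A *code* consists of the following choices.

- **(C1)** A set $S\subseteq R$ containing all pinned slots of $R$. This fixes the blocks.
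- **(C2)** An index in $\{1,\dots,t(B)\}$ for each open block with $t(B)\ge1$. Let $Z$ be the set of blocks whose index is $t(B)$. For $r\in R$, let $W_r\subseteq Z$ consist of the blocks in which $r$ occurs after the last private step.
- **(C3)** An admissible pattern for every closed block that is a whole segment.
- **(C4)** For every $r\in S$, a sign and admissible patterns for its tails. A pinned slot receives its forced sign. A shared slot may receive $-$ only if at least one of its tails receives the empty pattern.
- **(C5)** A set $X\subseteq Z$ that is a union, possibly empty, of sets $W_r$ whose slots have not received $+$.

Choice (C5) records only the union, and not the slots used to form it.

**Lemma 5.** *There is an injection from $\mathbb M_{\min}(\hat{\mathcal T})$ into the set of codes. Encoding and decoding take time polynomial in $D$ and the input size.*

**Proof.** Given a minimal model, read (C1), (C3) and (C4) from its effects. In (C2), use the position of the block's $+$ among its private steps, or $t(B)$ if there is none. In (C5), take $X=\bigcup_{r\in P\cap R}W_r$. By Lemmas 3 and 4, these choices form a code.

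The code specifies $e$ on $R$, on the closed blocks, and on the open blocks outside $Z$. For a block in $Z$, Lemma 4(3) recovers its pattern from its type, its position in its segment, and its membership in $X$. A slot with $d(x)=0$ is either pinned or, by Lemma 3(2), idle. Thus the code determines $e$, and then $P=P(e)$. □

### 5.3. Counting the codes

Put
$$
\lambda=7^{1/4}\approx1.6266,\qquad \mu=2/\lambda\approx1.2296,\qquad \theta=4/\lambda^3\approx0.9295 .
$$
The four possible values of $f(n)/\lambda^n$ are $1$, $11/\lambda^5\approx0.9661$, $(11/\lambda^5)^2\approx0.9333$, and $\theta$. Therefore
$$
\theta\lambda^n\le f(n)\le\lambda^n. \tag{1}
$$

We use the following table, in which decimals are rounded.

| $t$ | 0 | 1 | 2 | 3 | 4 | 5 | 6 |
|---|---|---|---|---|---|---|---|
| $t/\lambda^t$ | 0 | .615 | .756 | .697 | .571 | .439 | .324 |
| $(t+1)/(\mu\lambda^t)$ | .813 | 1 | .922 | .756 | .581 | .429 | .307 |
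| $g(t)/\lambda^t$ | 1 | .615 | .756 | $\theta$ | 1 | .966 | .864 |

From $t=4$ onwards, each numerator grows by a factor of at most $11/7<\lambda$, so each row decreases. Hence, for all $t\ge0$,
$$
t\le\lambda^t,\qquad t+1\le\mu\lambda^t,\qquad g(t)\le\lambda^t. \tag{2}
$$

Since $\lambda^2\ge\lambda+1$, we also have
$$
t-1+\lambda\le\lambda^t\quad(t\ge1),\qquad t+\mu\le\mu\lambda^t\quad(t\ne1). \tag{3}
$$
Indeed, the first inequality is an equality at $t=1$. The second is an equality at $t=0$, and at $t=2$ it reads $\mu(\lambda+1)\le\mu\lambda^2$. Both extend by induction, because $\lambda^{t+1}-\lambda^t\ge1$ for $t\ge1$.

The next lemma controls choice (C5).

**Lemma 6** *(Counting unions).* *Let $U$ and $Q$ be disjoint finite index sets, and let $W_r$, for $r\in U\cup Q$, be subsets of a finite set $Z$. Suppose that the sets indexed by $Q$ are pairwise disjoint. For $r\in U$, let $\omega(r)\ge\max\{1,|W_r|/2\}$. Choose $Q'\subseteq Q$ uniformly at random. The expected number of distinct unions of sets indexed by $U\cup Q'$, including the empty union, is at most*
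$$
\Phi=\lambda^{|Z|}\prod_{r\in U}\mu^{\omega(r)}.
$$

**Proof.** We use induction on $|Z|$. Suppose first that every element of $Z$ belongs to at least two sets indexed by $U$. This includes the case $Z=\emptyset$. Then $|Z|\le\sum_{r\in U}\omega(r)$, so the number of unions is at most $2^{|Z|}=(\lambda\mu)^{|Z|}\le\Phi$.

Otherwise, choose $b\in Z$ that belongs to at most one set indexed by $U$. We apply the induction hypothesis in two ways.

- To count unions avoiding $b$, we delete $b$ and discard all sets containing it.
- To count unions containing a nonempty set $Y$, we subtract $Y$ from $Z$ and from every set. This is injective on those unions. We may then discard sets that have become empty, and sets that the counted unions cannot use.

Removing an element divides $\Phi$ by $\lambda$, and discarding an index of $U$ divides it by at least $\mu$. All counts below are expectations. Conditioning on whether one index belongs to $Q'$ leaves the other indices uniform and independent.

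*Case 1: $b$ belongs to no set indexed by $U$.* At most $\Phi/\lambda$ unions avoid $b$. A union containing $b$ must use the unique set $W_s\ni b$ with $s\in Q$, if there is one. This set is available with probability $1/2$, so these unions contribute at most $\Phi/(2\lambda)$. The total is at most $\Phi$, since $\lambda\ge3/2$.

*Case 2: $b\in W_r$ for exactly one $r\in U$.* At most $\Phi/(\lambda\mu)=\Phi/2$ unions avoid $b$, and at most $\Phi/(\lambda^{|W_r|}\mu)$ contain $W_r$. This suffices if $W_r=\{b\}$ or if $b$ belongs to no set indexed by $Q$.

Assume therefore that $|W_r|\ge2$ and $b\in W_s$ with $s\in Q$. We show that the unions containing $b$ contribute at most $3\Phi/(4\lambda)\le\Phi/2$.

If $|W_s|\ge2$, the unions containing $W_r$ contribute at most $\Phi/(\lambda^2\mu)=\Phi/(2\lambda)$. Every other union containing $b$ requires $s\in Q'$, contains $W_s$, and cannot use $W_r$. These contribute at most $\frac12\Phi/(\lambda^2\mu)=\Phi/(4\lambda)$.

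If $W_s=\{b\}$, condition on whether $s\in Q'$. When it is, the unions containing $b$ contribute at most $\Phi/\lambda$. When it is not, they all contain $W_r$ and contribute at most $\Phi/(2\lambda)$. The average is $3\Phi/(4\lambda)$. □

**Lemma 7.** *The number of codes is at most $\theta^{|R|}\mu^u\lambda^L$.*

**Proof.** For $r\in R$, put $\omega(r)=\max\{1,d(r)/2\}$. Fix the set $S$ in (C1).

Let $Q$ consist of the shared slots $r\in S$ that have $d(r)=2$ and exactly one tail, this tail containing exactly one private step. For such a slot, (C4) has exactly two options, one for each sign.

Fix also (C2), (C3), and the part of (C4) outside $Q$. Let $U$ consist of the slots of $R\setminus Q$ that have not received $+$. We have $|W_r|\le d(r)$. The sets $W_r$ with $r\in Q$ are disjoint, since a block contains at most one step of $S$. Apply Lemma 6, regarding $Q'$ as the set of slots of $Q$ that receive $-$. The code can be finished in at most
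$$
2^{|Q|}\lambda^{|Z|}\prod_{r\in U}\mu^{\omega(r)} \tag{4}
$$
ways. We now sum (4) over the choices just fixed. For fixed $S$, the sum factors as follows.

*Open blocks.* A block with $t\ge1$ private steps contributes $t-1+\lambda$, since exactly one index puts it in $Z$. By (3), this is at most $\lambda^t$.

*Closed blocks that are whole segments.* By (2), a block with $t$ private steps contributes at most $\lambda^t$, with an additional factor $\mu$ if its type is $?$. There are at most $u$ such additional factors.

*Slots in $R\setminus S$.* Each contributes $\mu^{\omega(r)}$.

*Slots in $S$, together with their tails.* Denote the contribution of $r$ by $A_r$. For $r\in Q$, it is $2$. Otherwise, it is the number of options in (C4) with sign $+$, plus $\mu^{\omega(r)}$ times the number with sign $-$. Let $\tau$ be the total number of private steps in the tails of $r$. We claim that
$$
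A_r\le\lambda^\tau\cdot
\begin{cases}
\mu^{\omega(r)} & r\text{ pinned},\\
\mu & r\text{ shared and }d(r)=2,\\
1+\mu^{\omega(r)} & r\text{ shared and }d(r)\ge3.
\end{cases} \tag{5}
$$
The first and third cases follow from (2). In the second case, $\omega(r)=1$ and $r$ has at most two tails.

- With no tail, the sign must be $+$, so $A_r=1$.
- With one tail and $\tau=1$, we have $r\in Q$ and $A_r=2=\mu\lambda$.
- With one tail and $\tau\ne1$, we have $A_r=\tau+\mu\le\mu\lambda^\tau$ by (3).
- With two tails having $t_1$ and $t_2$ private steps, the sign $-$ requires an empty pattern in at least one. Hence
$$
A_r=t_1t_2+\mu\left(1+\binom{t_1}2+\binom{t_2}2\right)\le\mu\,g(t_1+t_2)\le\mu\lambda^\tau.
$$

This proves (5). Each private step lies in exactly one block, so we have used one factor $\lambda$ per private slot, independently of $S$.

Finally, sum over $S$. Apart from those factors and $\mu^u$, a slot $r\in R$ with $d=d(r)$ contributes at most $\theta\lambda^d$:

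- A pinned slot contributes $\mu^{\omega(r)}\le\mu^d\le\theta\lambda^d$, because $\mu/\lambda<\theta$.
- A shared slot with $d=2$ contributes $2\mu=\theta\lambda^2$.
- A shared slot with $d\ge3$ contributes $1+2\mu^{d/2}$. At $d=3$, this is less than $3.73<4=\theta\lambda^3$. Increasing $d$ by one multiplies it by at most $\sqrt\mu<\lambda$.

Since $L$ is the number of private slots plus $\sum_{r\in R}d(r)$, the lemma follows. □

**Theorem 2** *(Maximum number of minimal models).* *For every set $\hat{\mathcal T}$ of partial traces with observed actions, the number of codes is at most $2^uf(L-u)$. Consequently,*
$$
|\mathbb M_{\min}(\hat{\mathcal T})|\le2^uf(L-u)\le2^u\,7^{(L-u)/4}.
$$
*The first bound is attained for all $L\ge u\ge0$ with $L-u\notin\{1,2,6\}$.*

**Proof.** Put $n=L-u$, and note that $\mu^u\lambda^L=2^u\lambda^n$. By (1), we may assume that the number of codes exceeds $\theta\mu^u\lambda^L$. Lemma 7 then gives $R=\emptyset$.

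Every uncertain segment is now one block, and all its steps are private. The number of codes divided by $\mu^u\lambda^L$ is a product with one factor per uncertain segment. Each factor has one of the three forms in the table, with $t\ge1$, and is at most $1$.

For the product to exceed $\theta$, every factor must exceed $\theta$. Thus every uncertain segment is either of the form $(?;x;0)$, or has both endpoints $0$ and length four or five. Since $(11/\lambda^5)^3<0.91<\theta$, the number $j$ of segments of length five is at most two. Hence $n\equiv j\pmod4$, and the number of codes is
$$
2^u\,11^j\,7^{(n-5j)/4}=2^uf(n).
$$
Lemma 5, inequality (1) and Theorem 1 give the remaining claims. □

**Corollary 1.** *Suppose that all actions are observed.*

1. *With one nullary predicate, $m\ge1$ traces have at most $2^m7^{(Len-m)/4}$ minimal models. This is attained whenever $Len-m$ is a nonnegative multiple of four.*
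2. *With complete initial states and at most $q$ slots per operator, there are at most $7^{q\,Len/4}$ minimal models. This is attained whenever four divides $Len$.*

**Proof.** The bound $\mu^u\lambda^L$ increases in both parameters. In (1), $u\le m$ and $L\le Len$. In (2), $u=0$ and $L\le q\,Len$. Theorem 1 supplies the examples. □

### 5.4. Traces over a small vocabulary

The extremal traces execute each operator once. When a few operators are executed many times, a bound in terms of $D$ is more informative.

**Proposition 1.** *Traces with observed actions have at most $2^D$ minimal models. For every $D\ge2$, there is a trace with one operator, one unary predicate and a complete initial state that has at least $\binom D{\lfloor D/2\rfloor}$ minimal models.*

**Proof.** By Lemma 3(3), the set of active slots of a minimal model determines their signs. By Lemma 3(1), it then determines the preconditions. This proves the upper bound.

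For the lower bound, take an operator of arity $D$, and put $h=\lfloor D/2\rfloor$. Introduce a constant $c_A$ for every $A\subseteq\{1,\dots,D\}$ of size $D-h+1$. For each such $A$ and each $i\in A$, execute the operator with $c_A$ in position $i$ and fresh constants elsewhere. Observe all atoms false initially, all $p(c_A)$ true finally, and nothing else.

Every position receives a fresh constant at some time, so no precondition is possible. A model with only positive effects and no preconditions is consistent exactly when its set of active positions meets every $A$. This holds exactly when that set has size at least $h$. Each set of size $h$ therefore gives a minimal model. □

## 6. An optimal listing algorithm

Some codes do not represent minimal models. We filter them with a propagation procedure similar to that for Horn formulas [5]. In this section, "polynomial" means polynomial in $D$ and the input size. For bounded predicate arity, $D$ is itself polynomial in the input size.

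**Lemma 8.** *For traces with observed actions, the minimality of a consistent model $(P,e)$ with $P=P(e)$ can be tested in polynomial time.*

**Proof.** Removing preconditions preserves consistency, and no precondition can be added while keeping $e$. Thus the model is not minimal exactly when $(P,e')$ is consistent for some $e'$ obtained by making a nonempty set of active slots idle.

For each active slot $x$, we test whether such a set can contain $x$. First make $x$ idle. While the model is inconsistent, find a position at which a canonical sequence violates a precondition or the final observation.

If an active step precedes this position in its segment, make the slot of the last such step idle. This is forced, because the wrong value persists as long as that effect is kept. If no active step precedes the position, reject $x$. In that case, either $\alpha$ is observed, or the entire segment is idle and $\beta=0$. Further removals cannot change the wrong value in either situation.

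Each test ends after at most $D$ removals. The model is minimal exactly when every $x$ is rejected. □

**Algorithm 1** ListMinimalModels

```
1: compute the segments of the input traces
2: for each code C do
3:     e ← the effects decoded from C;  P ← P(e)
4:     if (P,e) is consistent and minimal, and its code is C then
5:         output (P,e)
```

**Theorem 3** *(Computational complexity).* *For traces with observed actions, Algorithm 1 outputs every minimal model exactly once and outputs nothing else. It uses polynomial space, and time $2^u7^{(L-u)/4}$ up to a polynomial factor.*

**Proof.** Correctness follows from Lemma 5. By Lemmas 1, 5 and 8, each code is processed in polynomial time. In view of Theorem 2, it remains to generate the codes efficiently.

There are at most $L/2$ shared slots, so there are at most $2^{L/2}\le\lambda^L$ choices of $S$. For each, we check in polynomial time whether some block in (C3) or some slot in (C4) has no option. If so, we skip $S$.

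Otherwise, (C2)–(C4) can be generated with polynomial delay as products of lists. For a shared slot with sign $-$, we group the options by the first tail that receives the empty pattern.

For (C5), we decide membership in $X$ one block at a time. An allowed union containing a set $I$ and avoiding a set $J$ exists exactly when the union of all allowed sets disjoint from $J$ contains $I$. Backtracking with this test has no dead ends, and generates each union once. All these procedures use polynomial space. □

Theorem 1 and inequality (1) show that the exponential factor is optimal. Since each segment involves only one predicate, Algorithm 1 can also be run separately for each predicate, producing one list of alternatives per predicate.

The procedure ComputeMinimalModels of [11, Section 6] is described as returning such a representation: it creates copies of the predicates, and every minimal model is recovered by selecting one copy of each. Theorem 4 of [11] states a running time of
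$$
O\big((2^{Len}\cdot|\hat{\mathcal T}|\cdot Len)^3\big), \tag{6}
$$
where $|\hat{\mathcal T}|$ counts the literals and actions in the traces.

**Corollary 2.** *No algorithm that writes out this representation of all minimal models has running time (6), even for one trace with observed actions, one binary predicate and ternary operators.*

**Proof.** Apply Theorem 1(2) with $q=9$. The trace has $|\hat{\mathcal T}|=O(Len)$ and at least $7^{9Len/4}>79^{Len}$ minimal models. With only one predicate, each requires its own copy. However, (6) is $O(8^{Len}Len^6)$. □

For lifted operators, the exponent must therefore count steps rather than transitions. One transition can create independent alternatives for several atoms of the same predicate.

## 7. Traces with partial actions

A partial action replaces an action, its operator, or some of its arguments by the wildcard $\star$. An *instantiation* of $\hat{\mathcal T}$ replaces every partial action by a matching ground action. A model is consistent with $\hat{\mathcal T}$ if it is consistent with some instantiation. Let $K$ be the number of instantiations.

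The next theorem shows that the ambiguity caused by missing actions can multiply that caused by missing states, with asymptotically no loss.

**Theorem 4** *(Partial actions).* *If initial states are complete and every operator has at most $q$ slots, then*
$$
|\mathbb M_{\min}(\hat{\mathcal T})|\le K\cdot7^{q\,Len/4}.
$$
*Conversely, let $q,h,m_1,\dots,m_{4h}$ be positive integers. There is a trace with $q$ nullary predicates, a complete initial state and $4h$ transitions, whose $j$-th action has exactly $m_j$ matches, such that*
$$
|\mathbb M_{\min}(\hat{\mathcal T})|\ge K\cdot7^{qh}\big(1-2(2/7)^q\big)^h.
$$
*The ratio of the two bounds tends to one if $h\to\infty$ and $q\ge\log_2h$.*

**Proof.** A minimal model is consistent with some instantiation. It is also minimal for that instantiation, since a smaller model consistent with it would be consistent with $\hat{\mathcal T}$. Corollary 1(2) gives the upper bound.

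For the lower bound, introduce $m_j$ operators of arity $j$ for each $j$, and let the $j$-th action be $\star(c_1,\dots,c_j)$. Observe all atoms false at times $0,4,\dots,4h$, and observe nothing else. These times divide the trace into $h$ windows. Call a schema *blank* if it has all atoms as preconditions and no effects. It is the least schema under $\preceq$.

Choose an instantiation $\iota$. For each atom and window, give the four selected operators one of the seven models of Example 1. Make every unselected operator blank. Call the resulting model *good* if no selected operator is blank.

The first and fourth selected operators of a window are never blank. The second is blank for $2^q$ of the $7^q$ choices, and so is the third. A good model determines $\iota$ through its non-blank operators. Hence there are at least $K(7^q-2^{q+1})^h$ distinct good models, all of them consistent.

It remains to show that a good model $\mathcal M$ is minimal. Let $\mathcal M'\preceq\mathcal M$ be consistent with an instantiation $\iota'$. Suppose that $\iota'$ differs from $\iota$ at position $j$. The operator it uses there is blank in $\mathcal M$, and hence in $\mathcal M'$. Every atom is therefore true immediately before and after position $j$.

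The window starts and ends with all atoms false. So, in $\mathcal M'$, each atom is added at a position before $j$ and deleted at a position after $j$ within that window. These effects also belong to $\mathcal M$, and thus to operators selected by $\iota$. By the table in Example 1, the operator selected by $\iota$ at position $j$ has that atom as a precondition and has no effect on it. This holds for every atom, so the operator is blank, contrary to goodness.

Thus $\iota'=\iota$. By Lemma 2, $\mathcal M$ is minimal for $\iota$, and therefore $\mathcal M'=\mathcal M$. □

## 8. Conclusions

For STRIPS schemas with positive preconditions and injective binding, and traces with observed actions, we determined the maximum number of minimal action models whenever $L-u\notin\{1,2,6\}$. An atom that is initially unobserved and first seen false can double this number once per trace. All other uncertain steps contribute at the rate $7^{1/4}$, and reusing operators cannot increase that rate. Algorithm 1 meets the resulting bound, so its worst-case running time in terms of $L$ and $u$ can be improved only by a polynomial factor. With complete initial states, partial actions multiply the bound by at most the number of their instantiations, and this is asymptotically tight.

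Two questions remain open. The first is the exact maximum when both the number of slots and the number of executions of each operator are prescribed, which would interpolate between Theorem 2 and Proposition 1. The second is whether the constant $7^{1/4}$ survives without injective binding, where several slots of one transition can concern the same ground atom.
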